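# The Price of the First SVD in Two-Sided Dimension Reduction for Matrix-valued Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Population value decomposition and its adjusted version truncate the singular value decomposition of each data matrix before estimating common left and right bases. We ask how much accuracy the truncation loses in the worst case, when the second step is arbitrary and computation is unlimited.

Let $t^2$ be the discarded sum of squares and $\mathcal E^*$ the optimal least squares error. In the one-sided model the loss is at most $t^2$. In the two-sided model, for sufficiently large matrices, we show that the best randomized second step has worst-case expected loss $c\,t\sqrt{\mathcal E^*}$ to leading order as $t^2/\mathcal E^*\to0$. For all ranks, $c$ lies between $2-\sqrt2\approx0.586$ and $2\varphi^{-5/2}\approx0.601$, where $\varphi$ is the golden ratio. It tends to the latter value as the larger rank grows.

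For small $\varepsilon$ and large matrices, relative error $\varepsilon$ requires $\Theta(r/\varepsilon^2)$ singular triplets per matrix, where $r$ is the smaller rank. The one-sided model needs only $O(r/\varepsilon)$. For equal ranks, we prove a corresponding tight bound in bits for all deterministic summaries. A random sketch of the discarded part, whose length does not depend on the matrix dimensions, brings the number of triplets back to $O(r/\varepsilon)$ for the expected error.

*Keywords:* Matrix-valued data, Population value decomposition, Truncated singular value decomposition, Minimax error, Sketching

## 1. Introduction

Imaging studies often record one large matrix per subject, and the whole collection may not fit in memory. Group-level analysis then starts by compressing each subject separately. Later computations see only what this compression has kept.

Several methods find bases shared by a collection of matrices. Two-dimensional principal component analysis (2DPCA) [1] reduces one side. The *generalized low rank approximation of matrices* (GLRAM) of Ye [2] reduces both sides by least squares, and the *two-dimensional singular value decomposition* (2DSVD) [3] is a non-iterative substitute for it.

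For massive data, Crainiceanu et al. [4] introduced *population value decomposition* (PVD). Its first step truncates the singular value decomposition (SVD) of each matrix, and its second step pools the retained singular vectors. The *adjusted* PVD (APVD) of Wang, Shen and Truong [5] improves the second step by weighting these vectors with their singular values. Those authors bound the reconstruction error by the fractions of variance lost in the two steps. They also report that the truncation level matters little in their experiments once it reaches the target ranks.

APVD thus gains accuracy from the same first step as PVD. We ask how far such gains can go: *how close to the least squares optimum can any method come, if it sees only the truncated SVDs?*

One might expect the loss to be at most the variance that was discarded, as it is in the one-sided model. In the two-sided model it can exceed that variance by an arbitrarily large factor. Write $r$ for the smaller target rank and $k$ for the number of triplets kept. For sufficiently large $m\times n$ matrices, and with no limit on computation, we obtain the following worst-case results.

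1. When little is discarded, the unavoidable expected loss is a constant times the geometric mean of the discarded sum of squares and the optimal error. We determine the constant within 3% for all ranks, and exactly as the larger rank tends to infinity (Theorems 1 and 3).
2. For large $k/r$, the best possible ratio to the optimal error is $1+\Theta(\sqrt{r/k})$ (Theorems 2 and 3).
3. Other deterministic first steps face the same obstacle. For equal ranks and small $\varepsilon$, an excess of $\varepsilon$ in normalized reconstruction error requires $\Theta((m+n)r/\varepsilon^2)$ bits per subject, besides its norm (Theorem 4).
4. Randomness in the first step removes the obstacle. For equal ranks and $k\ge2r$, storing $k^2$ random measurements of the discarded part gives expected ratio $1+O(r/k)$ (Theorem 5).

The key observation concerns the retained and discarded parts of a matrix. They remain orthogonal after projection on one side, but not after projection on both sides. We bound the resulting interaction sharply, and construct populations in which it decides which bases are best.

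Section 2 sets out the model and earlier work. Section 3 describes the interaction and two new algorithms. Section 4 states the main theorems, Section 5 works through a small example, and Section 6 concludes. The proofs are collected in Appendix A.

## 2. Preliminaries

### 2.1. The model

A *population* is a finite collection $X=(X_1,\dots,X_I)$ of real $m\times n$ matrices, not necessarily centered. For collections we write $\langle A,B\rangle=\sum_i\operatorname{tr}(A_i^TB_i)$ and $\|A\|^2=\langle A,A\rangle$. Thus $\|\cdot\|$ is the Frobenius norm on single matrices. The spectral norm is $\|\cdot\|_2$. Multiplication of a collection by a matrix acts on each member.

The two-sided model is $X_i\approx LW_iR^T$, where $L\in\mathbb R^{m\times r_L}$ and $R\in\mathbb R^{n\times r_R}$ have orthonormal columns. Put $r=\min(r_L,r_R)$ and $\bar r=\max(r_L,r_R)$. With $\Pi X=LL^TXRR^T$, the reconstruction error and its optimum are

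$$
\mathcal E(L,R)=\|X-\Pi X\|^2,\qquad \mathcal E^*=\min_{L,R}\mathcal E(L,R).
$$

The normalized reconstruction error of [5] is $\mathcal E/\|X\|^2$.

Let $d_{i1}\ge d_{i2}\ge\cdots$ be the singular values of $X_i$, padded with zeros. Each $\Pi X_i$ has rank at most $r$, so the Eckart–Young theorem gives

$$
\sum_i\sum_{j>r}d_{ij}^2\le\mathcal E^*. \tag{1}
$$

The first step splits $X_i=H_i+T_i$, where $H_i$ is the sum of the $k$ leading terms of an SVD. If ties make $H_i$ ambiguous, guarantees must hold for every choice. Put $t=\|T\|$ and $\mathcal E_H(L,R)=\|H-\Pi H\|^2$.

A *second step* is any rule, possibly randomized, that produces $(\hat L,\hat R)$ from the matrices $H_i$ and all the singular values $d_{ij}$. Expectations refer to the randomness of the method, with the data held fixed. Throughout, $\varphi=(1+\sqrt5)/2$, and $C$ denotes an absolute constant that may change between occurrences.

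### 2.2. Review of existing results

For the one-sided model $X_i\approx LW_i$, the identity $H_iT_i^T=0$ gives

$$
\|X-LL^TX\|^2=\|H-LL^TH\|^2+t^2-\|L^TT\|^2. \tag{2}
$$

APVD minimizes the first term on the right, so its one-sided excess error is at most $t^2$.

Feldman, Schmidt and Sohler [6] showed that $k=O(r_L/\varepsilon^2)$ gives relative error $\varepsilon$ in this model. Cohen et al. [7, Theorem 7] improved this to $k=\lceil r_L/\varepsilon\rceil$. Frequent Directions [8] attains that order deterministically in one pass, and Fan et al. [9] study the pooling of local eigenspaces under a sampling model. We show that the improvement from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ has no deterministic two-sided counterpart.

The two-sided model is a Tucker decomposition whose subject mode is left uncompressed. In this view 2DSVD is a higher-order SVD. Such methods have constant-factor guarantees, which are tight in general [10].

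Random sketches give one-pass Tucker approximations within a constant factor [11]. Song, Woodruff and Zhong [12] obtain relative error $\varepsilon$ for Tucker approximation from random sketches with $O(r/\varepsilon)$ columns and a core of size polynomial in $r/\varepsilon$. The use of randomness in Theorem 5 follows this line of work. That theorem shows how little must be added to the truncated SVDs. Li, Lin and Woodruff [13] prove lower bounds for estimating the low rank residual of a single matrix from a bilinear sketch. Our lower bounds concern the choice of common bases, and Theorem 4 allows nonlinear summaries.

## 3. Estimation from truncated matrices

### 3.1. The leakage term

Let $\tilde U_i$ and $\tilde V_i$ be orthonormal bases of the column and row spaces of $H_i$. Define the *leakage* $z(L,R)$ as the collection

$$
z_i(L,R)=(\mathrm{Id}-\tilde U_i\tilde U_i^T)\,LL^TH_iRR^T\,(\mathrm{Id}-\tilde V_i\tilde V_i^T).
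$$

It depends only on the retained data. Since $\tilde U_i^TT_i=0$ and $T_i\tilde V_i=0$, we have $\langle\Pi H,T\rangle=\langle z,T\rangle$. Expanding $\|X\|^2-\|\Pi X\|^2$ therefore gives

$$
\mathcal E(L,R)=\mathcal E_H(L,R)+t^2-\|\Pi T\|^2-2\langle z(L,R),T\rangle. \tag{3}
$$

The last term is linear in the discarded data and has no analogue in (2).

**Proposition 1.** *For all $L$ and $R$,*

$$
\|z(L,R)\|^2\le\varphi^{-5}\Big(\mathcal E_H(L,R)-\sum_i\sum_{r<j\le k}d_{ij}^2\Big).
$$

The constant $\varphi^{-5}\approx0.0902$ is the maximum of $xy(1-x)(1-y)/(1-xy)$ over $(0,1)^2$. It is familiar as the largest probability in Hardy's nonlocality argument [14]. Rabelo, Law and Scarani [15] extended that bound to all dimensions by a reduction to two-dimensional blocks. Our proof uses a similar reduction through principal angles.

### 3.2. The hedged algorithm

The second step cannot know the sign of $\langle z,T\rangle$. It can, however, randomize among good bases whose leakages nearly cancel.

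**Algorithm 1.** The hedged second step

1. Compute $a=\min_{L,R}\sqrt{\mathcal E_H(L,R)}$. Set $\kappa=\varphi^{5/2}t/(a+2t)$, or $\kappa=0$ if $t=0$.
2. Find a probability distribution $\pi$ on pairs $(L,R)$ that minimizes $\mathbb E_\pi\mathcal E_H+\kappa\|\mathbb E_\pi z\|^2$.
3. Draw $(\hat L,\hat R)$ from $\pi$.

The pairs $(\mathcal E_H,z)$ form a compact set in a finite-dimensional space. A finitely supported minimizer therefore exists by Carathéodory's theorem.

### 3.3. The sketched algorithm

The second algorithm lets the first step record a little about $T_i$. It uses

$$
M=\sum_iH_iH_i^T,\qquad N=\sum_iH_i^TH_i,
$$

whose leading eigenvectors are the APVD estimates. Let $G_1,\dots,G_q$ be independent standard Gaussian $m\times n$ matrices, independent of the data and available to both steps. If $t=0$, we simply minimize $\mathcal E_H$.

**Algorithm 2.** Truncation with a sketch

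1. For each subject, store $H_i$, $\|T_i\|$ and $y_{il}=\langle G_l,T_i\rangle$ for $l\le q$. These define $\hat X_i=H_i+q^{-1}\sum_ly_{il}G_l$.
2. With eigenvalues in decreasing order, set
$$
\omega=\sqrt{r_Lr_R/q},\qquad \nu=t^2+\max\Big\{\sum_{j>r_L}\lambda_j(M),\ \sum_{j>r_R}\lambda_j(N)\Big\}.
$$
Let $A_L$ and $A_R$ be the positive semidefinite square roots of $M(M+\frac{\omega\nu}{r_L}\mathrm{Id})^{-1}$ and $N(N+\frac{\omega\nu}{r_R}\mathrm{Id})^{-1}$.
3. Find least squares bases $(L',R')$ for the population $A_L\hat XA_R$. Return orthonormal $\hat L,\hat R$, with $r_L$ and $r_R$ columns, whose ranges contain those of $A_LL'$ and $A_RR'$.

### 3.4. Memory and computation

Algorithm 1 uses $O((m+n)k)$ stored numbers per subject, as does APVD with $k$ components on each side. Algorithm 2 stores $q$ more, not counting the shared random matrices.

Both algorithms require global optimization, and the least squares problem is NP-hard in general [16]. They serve to determine what the stored information allows. We claim no bound on their running time.

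## 4. Theoretical properties

### 4.1. Upper bounds for the truncated SVD

**Theorem 1.** *For every population and every $k\ge1$, Algorithm 1 satisfies*

$$
\mathbb E\,\mathcal E(\hat L,\hat R)\le\mathcal E^*+2\varphi^{-5/2}\,t\sqrt{\mathcal E^*}+3t^2 .
$$

To express this in the terms of [5], suppose that every subject retains at least a fraction $\theta$ of its variance. Let $\rho^*$ be the optimal normalized error. The expected normalized error is then at most

$$
\rho^*+0.601\sqrt{(1-\theta)\rho^*}+3(1-\theta).
$$

The next bound depends only on the number of triplets. It needs no decay of the singular values.

**Theorem 2.** *Let $k\ge r$ and $\eta=\varphi^{-5/2}\sqrt{r/k}$. Every minimizer $(\hat L,\hat R)$ of $\mathcal E_H$ satisfies*

$$
\mathcal E(\hat L,\hat R)\le\Big(1+\frac rk\Big)\frac{1+\eta}{1-\eta}\,\mathcal E^*.
$$

### 4.2. Lower bounds for every second step

Define

$$
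\gamma(x)=\frac{\sqrt{x(1-x)}}{1+\sqrt{1-x}},\qquad
c_{\bar r}=2\max\{\gamma(\bar r/m_0):\ m_0\in\mathbb Z,\ \bar r<m_0\le2\bar r\}.
$$

We have $\gamma(1/2)=1-1/\sqrt2$, and $\gamma$ attains its maximum $\varphi^{-5/2}$ at $x=1/\varphi$. Hence $c_{\bar r}\ge2-\sqrt2$, and $c_{\bar r}\to2\varphi^{-5/2}$ as $\bar r\to\infty$.

**Theorem 3.** *Let $k\ge1$ and $m,n\ge2\bar r+k$, and fix any second step.*

*(a) For every $c<c_{\bar r}$ and $\delta>0$, there is a population with $0<t^2\le\delta\mathcal E^*$ on which*

$$
\mathbb E\,\mathcal E(\hat L,\hat R)\ge\mathcal E^*+c\,t\sqrt{\mathcal E^*}.
$$

*(b) If $k\ge r$, there is a population with $\mathcal E^*>0$ on which*

$$
\mathbb E\,\mathcal E(\hat L,\hat R)\ge\Big(1+\Big(1-\frac1{\sqrt2}\Big)\sqrt{\frac rk}-\frac{2r}k\Big)\mathcal E^*.
$$

By Theorem 1 and part (a), the best coefficient of $t\sqrt{\mathcal E^*}$ as $t^2/\mathcal E^*\to0$ lies in $[c_{\bar r},\,2\varphi^{-5/2}]$. In particular, the coefficient in Theorem 1 is the smallest one valid for all ranks. Table 1 shows how quickly the interval closes.

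| $\bar r$ | 1 | 2 | 3 | 5 | limit |
|---|---|---|---|---|---|
| $c_{\bar r}$ | 0.5858 | 0.5977 | 0.6002 | 0.6005 | 0.6006 |

Table 1: Lower bounds on the optimal coefficient. The last entry is the upper bound for all ranks.

A second step for $k$ triplets gives one for any larger number, by truncating further. Part (b), applied with $\lfloor r/(100\varepsilon^2)\rfloor$ triplets, therefore rules out a factor $1+\varepsilon$ for that and every smaller number, when $\varepsilon$ is small and the matrices are large enough. By Theorem 2, $O(r/\varepsilon^2)$ triplets suffice.

### 4.3. Bounds for every deterministic first step

A *$B$-bit scheme* assigns to each matrix a string of $B$ bits, by any deterministic function of that matrix. It then chooses $(\hat L,\hat R)$ from the strings and the norms $\|X_i\|$. It has *accuracy* $\varepsilon$ if $\mathcal E(\hat L,\hat R)\le\mathcal E^*+\varepsilon\|X\|^2$ for every population.

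**Theorem 4.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Suppose that $r_L=r_R=r$, $0<\varepsilon\le\varepsilon_0$ and $m,n\ge r/\varepsilon^2$. Then the least $B$ for which a scheme of accuracy $\varepsilon$ exists satisfies*

$$
c\,\frac{(m+n)r}{\varepsilon^2}\le B\le C\,\frac{(m+n)r}{\varepsilon^2}.
$$

*The lower bound holds even if all matrices but the first are known exactly, and the bases are chosen at random and judged by expected error.*

The lower bound also applies to the memory of any deterministic one-pass algorithm of accuracy $\varepsilon$, because its state after the first matrix is such a string.

### 4.4. Upper bound for a randomized first step

**Theorem 5.** *If $k\ge2r$ and $q\ge r_Lr_R$, then for every population Algorithm 2 satisfies*

$$
\mathbb E\,\mathcal E(\hat L,\hat R)\le\Big(1+C\frac rk+C\sqrt{\frac{r_Lr_R}q}\Big)\mathcal E^*.
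$$

Thus $O(r/\varepsilon)$ triplets and $O(r_Lr_R/\varepsilon^2)$ further real numbers per subject give expected relative error $\varepsilon$. Neither count depends on $m$, $n$ or $I$.

## 5. A numerical example

Take $r_L=r_R=k=1$, a number $\sigma>1$ and a sign $s=\pm1$. Consider the four subjects

$$
\begin{pmatrix}\sigma&0\\0&s\end{pmatrix},\quad
\begin{pmatrix}s&0\\0&\sigma\end{pmatrix},\quad
\begin{pmatrix}0&\sigma\\s&0\end{pmatrix},\quad
\begin{pmatrix}0&s\\\sigma&0\end{pmatrix}.
$$

The first step erases $s$, and $t^2=4$. For $L=(\cos\alpha,\sin\alpha)^T$ and $R=(\cos\beta,\sin\beta)^T$, direct calculation gives

$$
\mathcal E_H=3\sigma^2,\qquad \mathcal E=3(\sigma^2+1)-2s\sigma\sin2\alpha\sin2\beta .
$$

Every second step has expected excess error at least $2\sigma$ for one of the two signs. With $\sigma=100$, discarding a sum of squares of 4 thus costs at least 200. Algorithm 1 has $\mathbb E_\pi z=0$ here and attains exactly 200, while Theorem 1 gives a bound of about 219.

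Every pair $(L,R)$ minimizes $\mathcal E_H$, including pairs with excess error 400. An arbitrary least squares fit to the truncated matrices therefore need not satisfy Theorem 1.

## 6. Conclusions

In the worst case, the first SVD costs the two-sided model an amount proportional to the square root of the discarded variance. A better second step cannot remove this cost, and for equal ranks the resulting $\varepsilon^{-2}$ storage requirement holds for every deterministic summary. A short random sketch restores the one-sided number of triplets.

These results are compatible with the good performance of APVD under the Gaussian noise used in [5]. Two constants remain undetermined. One is the exact coefficient of $t\sqrt{\mathcal E^*}$ at fixed ranks. The other is the coefficient of $\sqrt{r/k}$ for large $k/r$, which Theorems 2 and 3 place between $0.29$ and $0.61$.

## Appendix A. Proofs

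**Proof of Proposition 1.** It suffices to treat one matrix $H$. Choose an orthonormal basis $(u_a)$ of its column space with $u_a^TLL^Tu_{a'}=x_a\delta_{aa'}$. Choose an orthonormal basis $(v_b)$ of its row space with $v_b^TRR^Tv_{b'}=y_b\delta_{bb'}$. All $x_a$ and $y_b$ lie in $[0,1]$. Write $H=\sum h_{ab}u_av_b^T$.

The vectors $(\mathrm{Id}-\tilde U\tilde U^T)LL^Tu_a=LL^Tu_a-x_au_a$ are mutually orthogonal, with squared norms $x_a(1-x_a)$. The same holds on the right. Therefore

$$
\|z\|^2=\sum h_{ab}^2\,x_ay_b(1-x_a)(1-y_b),\qquad
\|H-\Pi H\|^2=\sum h_{ab}^2(1-x_ay_b).
$$

For $w=\sqrt{xy}$ we have $(1-x)(1-y)\le(1-w)^2$. It follows that

$$
xy(1-x)(1-y)\le\frac{w^2(1-w)}{1+w}\,(1-xy)\le\varphi^{-5}(1-xy).
$$

The last step holds because the fraction is largest on $[0,1]$ where $w^2+w=1$, that is, at $w=1/\varphi$.

Let $H'$ consist of the terms of $H$ with $x_ay_b>0$. The remaining terms contribute nothing to $\|z\|^2$, and they contribute $\|H-H'\|^2$ to $\|H-\Pi H\|^2$. At most $r_L$ of the $x_a$ and $r_R$ of the $y_b$ are positive, so $H'$ has rank at most $r$. Hence $\|H-H'\|^2\ge\sum_{r<j\le k}d_j^2$, which completes the proof. ∎

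**Proof of Theorem 1.** The case $t=0$ is immediate, so let $t>0$. Let $(L^*,R^*)$ minimize $\mathcal E$. Put

$$
g^*=\mathcal E_H(L^*,R^*),\quad z^*=z(L^*,R^*),\quad \bar g=\mathbb E_\pi\mathcal E_H,\quad \bar z=\mathbb E_\pi z .
$$

Moving $\pi$ toward the point mass at $(L^*,R^*)$ cannot decrease the objective. Differentiating in this direction gives $\bar g-g^*\le2\kappa\langle\bar z,z^*-\bar z\rangle$. By (3) and $0\le\|\Pi T\|^2\le t^2$,

$$
\begin{aligned}
\mathbb E\,\mathcal E(\hat L,\hat R)-\mathcal E^*
&\le\bar g-g^*+2\langle z^*-\bar z,T\rangle+t^2\\
&\le2\kappa\langle\bar z,z^*-\bar z\rangle+\kappa\|z^*-\bar z\|^2+t^2/\kappa+t^2\\
&=\kappa\|z^*\|^2-\kappa\|\bar z\|^2+t^2/\kappa+t^2 .
\end{aligned}
$$

The triangle inequality gives $|\sqrt{\mathcal E}-\sqrt{\mathcal E_H}|\le t$ at every pair. Thus $|a-\sqrt{\mathcal E^*}|\le t$ and $\sqrt{g^*}\le a+2t$. Proposition 1 now gives $\|z^*\|^2\le\varphi^{-5}(a+2t)^2$. With the chosen $\kappa$, the excess is at most

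$$
2\varphi^{-5/2}t(a+2t)+t^2\le2\varphi^{-5/2}t\sqrt{\mathcal E^*}+(1+6\varphi^{-5/2})t^2 .
$$

Finally, $1+6\varphi^{-5/2}<3$. ∎

**Proof of Theorem 2.** Put

$$
b=\sum_i\sum_{r<j\le k}d_{ij}^2,\qquad g=\sum_i\sum_{k<j\le k+r}d_{ij}^2 .
$$

The ordering of the singular values gives $g\le(r/k)(b+g)$, and (1) gives $b+g\le\mathcal E^*$.

For every $(L,R)$, the matrices $z_i$ and $\Pi T_i$ have rank at most $r$. By von Neumann's trace inequality and the Cauchy–Schwarz inequality, $|\langle z,T\rangle|\le\|z\|\sqrt g$ and $\|\Pi T\|^2\le g$. Proposition 1 then yields

$$
2|\langle z,T\rangle|\le2\eta\sqrt{(\mathcal E_H-b)(b+g)}\le\eta(\mathcal E_H+g)\le\eta(\mathcal E_H+t^2).
$$

Substituting into (3), we obtain at every pair

$$
(1-\eta)(\mathcal E_H+t^2)-\frac rk\mathcal E^*\le\mathcal E\le(1+\eta)(\mathcal E_H+t^2).
$$

Apply the upper bound at $(\hat L,\hat R)$ and the lower bound at a minimizer of $\mathcal E$. Since $(\hat L,\hat R)$ minimizes $\mathcal E_H$, the theorem follows. ∎

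**Proof of Theorem 3.** By transposition, assume $r_L\ge r_R=r$. We construct a random population whose truncations and singular values are not random.

*Left factors.* Let $r_L<m_0\le2r_L$, $x=r_L/m_0$ and $1\le p\le\min(r,k)$. We need a finite family $\mathcal U$ of orthonormal $m_0\times p$ matrices and a random orthogonal projector $P$ of rank $r_L$ on $\mathbb R^{m_0}$. They must satisfy

$$
\frac1{|\mathcal U|}\sum_{U\in\mathcal U}U^TAU=\frac{\operatorname{tr}A}{m_0}\mathrm{Id},\qquad
U^TPU=x\,\mathrm{Id},\qquad \mathbb EP=x\,\mathrm{Id}, \tag{A.1}
$$

for every matrix $A$ and every $U\in\mathcal U$. We use two choices.

* **$p=1$ and any $m_0$.** Let $\mathcal U$ consist of the coordinate vectors. The Schur–Horn theorem [17] states that every vector majorized by a given spectrum is the diagonal of a real symmetric matrix with that spectrum. It provides a projector $P_0$ of rank $r_L$ with constant diagonal $x$. Take $P=DP_0D$, where $D$ is diagonal with independent uniform signs.
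* **$p=r$ and $m_0=2r_L$.** Split the coordinates into two halves, and let $J$ be the symmetric permutation matrix exchanging them. Let $\mathcal U$ contain all matrices whose columns are distinct coordinate vectors from a single half, with arbitrary signs. Take $P=(\mathrm{Id}\pm J)/2$ with a uniform sign.

Put $U'=(P-x\,\mathrm{Id})U/\sqrt{x(1-x)}$. By (A.1), the matrix $[U,U']$ is orthonormal and $\mathbb EU'=0$. Moreover, $PU'=\sqrt{(1-x)/x}\,PU$ and $\|PU\|^2=px$. We regard $\mathbb R^{m_0}$ as a subspace of $\mathbb R^m$.

*Right factors.* Set $y=1/(1+\sqrt{1-x})$. Then $y\ge1/2$ and

$$
xy(1-x)(1-y)=\gamma(x)^2(1-xy). \tag{A.2}
$$

Fix an orthonormal $n\times2r$ matrix $[R_0,R_1]$ with two blocks of $r$ columns. For a sign $\alpha$ and a matrix $Q$ made of $p$ distinct columns of the $r\times r$ identity, put

$$
V=(\sqrt y\,R_0+\alpha\sqrt{1-y}\,R_1)Q,\qquad V'=(\sqrt{1-y}\,R_0-\alpha\sqrt y\,R_1)Q .
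$$

Then $[V,V']$ is orthonormal. The average of $VV^T$ over $\alpha$ and $Q$ is

$$
\frac pr\big(yR_0R_0^T+(1-y)R_1R_1^T\big)\preceq\frac{py}r\,\mathrm{Id}. \tag{A.3}
$$

*The population.* Fix a matrix $F$ of rank $k-p$ whose nonzero squared singular values equal $1+p/k$. Take its column space orthogonal to $\mathbb R^{m_0}$ and its row space orthogonal to $R_0$ and $R_1$. Then $\|F\|^2\le k$ and $\|F\|_2^2\le2$.

For $\sigma>1$, include one subject

$$
\sigma UV^T+\beta F+U'V'^T
$$

for each $U\in\mathcal U$, each $Q$ and each pair of signs $\alpha,\beta$. Its unique truncation is $\sigma UV^T+\beta F$, and $t^2=Ip$. The input to the second step, and hence its output, is independent of $P$.

Fix $(L,R)$. The cross terms involving $F$ cancel when we sum over $\beta$, and those involving $U'$ have mean zero. By (A.1) and (A.3),

$$
I^{-1}\,\mathbb E_P\|\Pi X\|^2\le p\sigma^2xy+2r+p .
$$

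Write $S=p\sigma^2(1-xy)$. If $L$ spans the range of $P$ and $R=R_0$, then (A.2) gives

$$
I^{-1}\|\Pi X\|^2=p\Big(\sigma\sqrt{xy}+\sqrt{(1-x)(1-y)}\Big)^2\ge p\sigma^2xy+2\gamma(x)\sqrt{pS}.
$$

Also $\|X\|^2\le I(p\sigma^2+k+p)$. Consequently, for some value of $P$,

$$
\mathbb E\,\mathcal E(\hat L,\hat R)-\mathcal E^*\ge I\big(2\gamma(x)\sqrt{pS}-3r\big),\qquad
\mathcal E^*\le I(S+k+p). \tag{A.4}
$$

*Part (a).* Take $p=1$ and choose $m_0$ with $2\gamma(x)=c_{\bar r}$. The same averaging gives $\mathcal E_H\ge IS$ at every pair, so $\sqrt{\mathcal E^*}\ge\sqrt{IS}-t$. Let $\sigma\to\infty$. Then $t^2/\mathcal E^*\to0$. By (A.4), the excess divided by $t\sqrt{\mathcal E^*}$ has lower limit at least $c_{\bar r}$.

*Part (b).* Take $p=r$, $x=1/2$ and $S=k$. This makes $\sigma>1$, and $\mathcal E^*>0$ by (1). Put $u=\sqrt{r/k}\le1$ and $\gamma=\gamma(1/2)$. There is nothing to prove if $\gamma u\le2u^2$. Otherwise (A.4) bounds the relative excess below by

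$$
\frac{2\gamma u-3u^2}{2+u^2}\ge\gamma u-2u^2 .
$$

Appending the negative of every subject does not affect the argument. Both parts therefore hold for centered populations as well. ∎

**Proof of Theorem 4.** *Upper bound.* Let $\|A\|_{(r)}$ be the Euclidean norm of the $r$ largest singular values of $A$. This is a norm, and $\|\Pi A\|\le\|A\|_{(r)}$.

The dual Sudakov inequality [18] states that, for any norm $|\cdot|$ on a Euclidean space, the Euclidean unit ball is covered by at most $\exp(C(\mathbb E|G|/\delta)^2)$ balls of $|\cdot|$-radius $\delta$. Here $G$ is standard Gaussian. In our case,

$$
\mathbb E\|G\|_{(r)}\le\sqrt r\,\mathbb E\|G\|_2\le\sqrt r(\sqrt m+\sqrt n).
$$

The Frobenius unit sphere therefore contains an $\varepsilon/4$-net for $\|\cdot\|_{(r)}$ with at most $\exp(C(m+n)r/\varepsilon^2)$ points.

Encode each nonzero $X_i/\|X_i\|$ by a nearest net point, and rescale that point to obtain $\hat X_i$. For every $\Pi$,

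$$
\big|\|\Pi X_i\|^2-\|\Pi\hat X_i\|^2\big|\le\frac\varepsilon2\|X_i\|^2 .
$$

Least squares bases for $\hat X$ thus have accuracy $\varepsilon$.

*Lower bound: two matrices with the same string.* Assume $m\ge n$. Let $\sigma$ be the largest integer strictly below $1/(512\varepsilon)$, and let $K=8r\sigma^2$. For small $\varepsilon_0$ we have $\sigma\ge32$ and $K+r\le n/2$.

Fix orthonormal matrices $U_1\in\mathbb R^{m\times r}$ and $[V_1,V]\in\mathbb R^{n\times(r+K)}$, where $V_1$ has $r$ columns. Consider the matrices $Z=OV^T$, where $O$ is an orthonormal $m\times K$ matrix orthogonal to $U_1$.

Suppose that $O$ is uniformly distributed. Given its earlier columns, each column $o$ is uniform on the unit sphere of a subspace of dimension at least $m/2$. Conditionally, it satisfies $\mathbb Ee^{\lambda\langle o,u\rangle}\le e^{\lambda^2/m}$ for every unit vector $u$. Taking $\lambda=m/4$ gives, for any fixed $Z'$ of the same form,

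$$
\Pr\{\langle Z,Z'\rangle>K/2\}\le e^{K\lambda^2/m-\lambda K/2}=e^{-mK/16}.
$$

A maximal family with pairwise inner products at most $K/2$ therefore has at least $e^{mK/16}$ members.

Suppose that $2^B<e^{mK/16}$. Then two members $Z_+,Z_-$ give matrices $\sigma U_1V_1^T+Z_\pm$ with the same string and the same norm. Put $\bar Z=(Z_++Z_-)/2$ and $D=(Z_+-Z_-)/2$.

We have $\|D\|^2\ge K/4$, $\|D\|_2\le1$ and $\operatorname{rank}D\le K$. The singular values of $D$ thus sum to at least $K/4$. The largest $r$ of them are positive and sum to at least $r/4$. Let $U_2,V_2$ hold the corresponding singular vectors, which are orthogonal to $U_1,V_1$. Set $R_0=(V_1+V_2)/\sqrt2$ and $R_1=(V_1-V_2)/\sqrt2$.

*Lower bound: the remaining subjects.* Form two populations $X^\pm$ whose first subject is $\sigma U_1V_1^T+Z_\pm$. The other subjects are common to both:

* the matrix $\sigma U_1V_1^T-\bar Z$;
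* the three matrices $\sqrt2\,\sigma U_aV_b^T$ with $a,b\in\{1,2\}$ and $(a,b)\ne(1,1)$;
* the $2r^2$ matrices $2\sigma r^{-1/2}uv^T$, where $u$ is a column of $[U_1,U_2]$ and $v$ is a column of $R_0$.

Then $\|X^\pm\|^2\le16r\sigma^2+2K=32r\sigma^2$. With $S=U_1^TLL^TU_1+U_2^TLL^TU_2$, expansion gives

$$
\|\Pi X^\pm\|^2=2\sigma^2f(L,R)\pm2\sigma\langle\Pi(U_1V_1^T),D\rangle+\|\Pi Z_\pm\|^2+\|\Pi\bar Z\|^2, \tag{A.5}
$$

where

$$
f(L,R)=\operatorname{tr}(SR_0^TRR^TR_0)+\operatorname{tr}(SR_1^TRR^TR_1)+\frac2r\operatorname{tr}(S)\,\|R^TR_0\|^2 .
$$

Since $0\preceq S\preceq2\,\mathrm{Id}$ and $\operatorname{tr}S\le r$,

$$
f(L,R)\le r+2\|R^TR_1\|^2+2\|R^TR_0\|^2\le3r .
$$

Each of the last two terms of (A.5) is at most $r$. For any fixed $(L,R)$, the average of (A.5) over the two signs is therefore at most $6r\sigma^2+2r$.

Now take $L=(U_1\pm U_2)/\sqrt2$ and $R=R_0$ for the population $X^\pm$. Then $f=3r$, and the signed term in (A.5) equals

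$$
\frac\sigma2\operatorname{tr}(U_2^TDV_2)\ge\frac{r\sigma}8 .
$$

The scheme cannot distinguish the two populations. On one of them, its expected excess error is at least

$$
\frac{r\sigma}8-2r\ge\frac{r\sigma}{16}\ge\frac{\|X^\pm\|^2}{512\sigma}>\varepsilon\|X^\pm\|^2 .
$$

Accuracy $\varepsilon$ thus forces $B\ge mK/16\ge c(m+n)r/\varepsilon^2$. ∎

**Proof of Theorem 5.** Assume $t>0$, and note that $\omega\le1$. We have $M\preceq\sum X_iX_i^T$ and $N\preceq\sum X_i^TX_i$, and each one-sided optimal error is at most $\mathcal E^*$. Together with (1) and $k\ge2r$, this gives

$$
t^2\le\mathcal E^*,\qquad \nu\le2\mathcal E^*,\qquad \sum_i\|T_i\|_2^2\le2\mathcal E^*/k. \tag{A.6}
$$

Let $\mathcal M$ be the set of all collections $(LW_iR^T)_i$. If $Y\in\mathcal M$, then $A_LYA_R\in\mathcal M$. Define the nonnegative quadratic form $\psi(Y)=\|Y\|^2-\|A_LYA_R\|^2$, and put

$$
\begin{aligned}
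D(Y)&=\big(\|X-A_LYA_R\|^2-\mathcal E^*\big)+\psi(Y)\\
&=\|X\|^2-\mathcal E^*-2\langle A_LXA_R,Y\rangle+\|Y\|^2 .
\end{aligned}
$$

Both terms in the first line are nonnegative on $\mathcal M$.

Let $Y_0$ minimize $D$ on $\mathcal M$, and let $\hat Y$ be the least squares fit to $A_L\hat XA_R$ found by the algorithm. Write $D_0=D(Y_0)$, $\hat D=D(\hat Y)$ and $\Delta=A_L(\hat Y-Y_0)A_R$. The choice of $(\hat L,\hat R)$ and the optimality of $\hat Y$ give

$$
\mathcal E(\hat L,\hat R)-\mathcal E^*\le\hat D\le D_0+2\langle\hat X-X,\Delta\rangle. \tag{A.7}
$$

*Step 1: the bias.* Let $v(X)=\max_{L,R}\|\Pi X\|^2$, so that $D_0=v(X)-v(A_LXA_R)$. Take an optimal $R$ for $X$, and form $\mathbf X=[X_1R,\dots,X_IR]=\mathbf H+\mathbf T$. Let $V$ hold its leading $r_L$ right singular vectors, or all of them if there are fewer. Then $v(X)=\|\mathbf XV\|^2$ and $v(A_LX)\ge\|A_L\mathbf XV\|^2$. Hence

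$$
v(X)-v(A_LX)\le2\|(\mathrm{Id}-A_L^2)^{1/2}\mathbf HV\|^2+2\|\mathbf TV\|^2 .
$$

Since $\mathbf H\mathbf H^T\preceq M$, we have $\|(\mathrm{Id}-A_L^2)^{1/2}\mathbf H\|_2^2\le\omega\nu/r_L$. The first term is therefore at most $2\omega\nu$. For the second,

$$
\|\mathbf TV\|^2\le\min\{r_L\|\mathbf T\|_2^2,\ \|\mathbf T\|^2\}\le r\sum_i\|T_i\|_2^2 .
$$

The same argument on the right side bounds $v(A_LX)-v(A_LXA_R)$. It applies because $\sum H_i^TA_L^2H_i\preceq N$ and $\|A_LT_i\|_2\le\|T_i\|_2$. By (A.6),

$$
D_0\le8(\omega+r/k)\,\mathcal E^*. \tag{A.8}
$$

*Step 2: a weighted norm of $\Delta$.* Work in orthonormal coordinates in which $M$ and $N$ are diagonal. These coordinates do not depend on the $G_l$, which therefore remain standard Gaussian. Put

$$
w_a=\frac{M_{aa}}{M_{aa}+\nu/r_L},\qquad w'_b=\frac{N_{bb}}{N_{bb}+\nu/r_R}.
$$

The definition of $\nu$ gives $\sum w_a\le2r_L$ and $\sum w'_b\le2r_R$. Each $\Delta_i$ vanishes in rows and columns of zero weight, and we omit those indices. Define

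$$
\Gamma=\sum_{i,a,b}(\Delta_i)_{ab}^2\Big(\frac1{w_a}+\frac1{w'_b}\Big)\ge\|\Delta\|^2 .
$$

The definitions of $A_L$ and $A_R$ imply

$$
(A_L)_{aa}^{-2}(A_R)_{bb}^{-2}-1\ge\omega\Big(\frac1{w_a}+\frac1{w'_b}-2\Big).
$$

Thus $\omega\Gamma\le2\omega\|\Delta\|^2+\psi(\hat Y-Y_0)$. We also have

$$
\|\Delta\|^2\le2\|X-A_L\hat YA_R\|^2+2\|X-A_LY_0A_R\|^2,\qquad
\psi(\hat Y-Y_0)\le2\psi(\hat Y)+2\psi(Y_0).
$$

Combining these inequalities with $\omega\le1$ gives

$$
\omega\Gamma\le8\omega\mathcal E^*+4(\hat D+D_0). \tag{A.9}
$$

*Step 3: the sketching noise.* Subjects with $T_i=0$ contribute no noise, so fix $i$ with $T_i\ne0$. Write $G_l=\xi_lT_i/\|T_i\|+G_l^\perp$, with $G_l^\perp$ orthogonal to $T_i$. Let $\zeta$ be an auxiliary independent standard normal variable. Then

$$
\Xi_i=\frac1{\|\xi\|}\sum_l\xi_lG_l^\perp+\zeta\frac{T_i}{\|T_i\|}
$$

is a standard Gaussian matrix independent of $\xi$. We have

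$$
\hat X_i-X_i=\beta_iT_i+s_i\Xi_i,\qquad
\beta_i=\frac{\|\xi\|^2-\zeta\|\xi\|}q-1,\qquad s_i=\frac{\|T_i\|\,\|\xi\|}q .
$$

Here $\mathbb E\beta_i^2=3/q$ and $\mathbb Es_i^2=\|T_i\|^2/q$. Define

$$
(\Xi'_i)_{ab}=\sqrt{w_a}\,(\Xi_i)_{ab}\mathbf 1\{w_a\le w'_b\},\qquad
(\Xi''_i)_{ab}=\sqrt{w'_b}\,(\Xi_i)_{ab}\mathbf 1\{w_a>w'_b\}.
$$

Latała's theorem [19] states that a matrix $Z$ with independent centered entries satisfies

$$
\mathbb E\|Z\|_2\le C\Big[\max_a\Big(\sum_b\mathbb EZ_{ab}^2\Big)^{1/2}+\max_b\Big(\sum_a\mathbb EZ_{ab}^2\Big)^{1/2}+\Big(\sum_{a,b}\mathbb EZ_{ab}^4\Big)^{1/4}\Big].
$$

The entries of $\Xi'_i$ and $\Xi''_i$ have variances at most $\min(w_a,w'_b)$. The three sums are therefore at most $2r_R$, $2r_L$ and $12r_Lr_R$. Each spectral norm is a 1-Lipschitz function of $\Xi_i$, so its variance is at most 1 by the Gaussian Poincaré inequality. Hence

$$
\mathbb E\big(\|\Xi'_i\|_2^2+\|\Xi''_i\|_2^2\big)\le C\bar r .
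$$

Next,

$$
\langle\Xi_i,\Delta_i\rangle=\langle\Xi'_i,\operatorname{diag}(w)^{-1/2}\Delta_i\rangle+\langle\Xi''_i,\Delta_i\operatorname{diag}(w')^{-1/2}\rangle .
$$

Both rescalings of $\Delta_i$ have rank at most $2r$. Their nuclear norms are thus at most $\sqrt{2r}$ times their Frobenius norms. By the Cauchy–Schwarz inequality, $\langle\hat X-X,\Delta\rangle\le\Theta\sqrt\Gamma$, where

$$
\Theta=\Big(\sum_i\beta_i^2\|T_i\|^2\Big)^{1/2}+\Big(2r\sum_is_i^2\big(\|\Xi'_i\|_2^2+\|\Xi''_i\|_2^2\big)\Big)^{1/2}.
$$

Since $s_i$ is independent of $\Xi_i$, we obtain $\mathbb E\Theta^2\le Cr\bar r\,t^2/q\le C\omega^2\mathcal E^*$. Independence between subjects is not needed.

*Step 4: conclusion.* By (A.7) and (A.9),

$$
\hat D\le D_0+\frac{\omega\Gamma}8+\frac{8\Theta^2}\omega
\le D_0+\omega\mathcal E^*+\frac{\hat D+D_0}2+\frac{8\Theta^2}\omega .
$$

Thus $\hat D\le3D_0+2\omega\mathcal E^*+16\Theta^2/\omega$. Taking expectations and using (A.8) gives $\mathbb E\hat D\le C(\omega+r/k)\mathcal E^*$. The theorem follows from (A.7). ∎
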